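# Bounding the memory of learning real-time heuristic search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-time search agent pays for what it learns with memory. Shimbo and Ishida proposed two controls on learning: settle for a solution within a factor $1+\varepsilon$ of optimal, and bound the cost of each trial. They observed savings in memory but proved none. We show that under these controls almost all of the memory is dispensable. Let $N$ be the size of the region that A\* would search up to $1+\varepsilon$ times the optimal cost, and let $\ell$ be the solution depth. For any constants $\varepsilon,c>0$, a deterministic real-time agent converges to an $\varepsilon$-optimal path in every undirected state space, using $O(\ell+N^c)$ words of memory and $N^{O(1)}$ trials. Each trial costs less than three times the solution already known. The main tool finds $(1+\varepsilon)$-approximate shortest paths in arbitrary undirected $n$-node graphs in polynomial time and $O(n^c)$ space, where earlier polynomial-time methods need $n^{1-o(1)}$. For $\varepsilon=0$ the convergence theorem is false, even with memory $N^{1-c}$.

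*Keywords:* Real-time heuristic search; Convergence process; Memory-bounded search; Time–space trade-off

## 1. Introduction

Learning Real-Time A\* (LRTA\*) [12] improves its route over repeated trials by caching revised heuristic values. The cache limits the problems it can solve. In the experiments of Shimbo and Ishida [18], LRTA\* converged on none of 100 Fifteen Puzzle instances after caching 80 million states.

Shimbo and Ishida argued that a rational learner should be both resource-bounded and stable. Their weighted LRTA\* addresses the first requirement by converging to a path within a factor $1+\varepsilon$ of optimal. Their upper-bounded LRTA\* addresses the second. In undirected state spaces it converges while keeping each trial within three times the cost of a known solution. The bounds on solution cost are theorems, but the saving in memory is only an experimental finding [18, Sections 3.5 and 5].

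This leaves a basic question. *How much must a stable learner remember, if it is to converge in reasonable time?* Off-line search suggests a pessimistic answer. Linear-space algorithms cannot detect duplicate states, and may take exponential time on graphs. Algorithms that detect duplicates may have to store most of the region they search.

We show that neither cost is necessary in undirected state spaces. The results are as follows.

1. An $\varepsilon$-optimal path in an undirected $n$-node graph can be found deterministically in polynomial time and $O(n^c)$ space, for every fixed $\varepsilon,c>0$ (Theorem 3.3). To our knowledge, no bound $n^{1-\Omega(1)}$ has been published for general graphs. The standing bound for polynomial time is $n/2^{\Theta(\sqrt{\log n})}$ [2].
2. A real-time agent that sees only its neighbors can do the same, with trials bounded as in [18] (Theorem 4.5). Its memory is the solution depth plus an arbitrarily small power of the size of the relevant A\* region. The number of trials is polynomial in that size, however large the whole state space is.
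3. With $\varepsilon=0$, polynomial convergence requires almost linear memory (Theorem 5.2).

Section 2 fixes the model. Sections 3 and 4 develop the off-line and the real-time algorithms. Section 5 examines their limits, Section 6 discusses earlier work, and Section 7 concludes.

## 2. The learning model

### 2.1. State space and heuristic function

A state space $(X,A,k,s,G)$ consists of states, actions, action costs, an initial state and goal states. We write $\mathrm{Ngh}(x)$ for the neighbors of $x$. Paths may repeat states. The least cost of a path from $x$ to $y$ is $d(x,y)$, and the optimal solution cost is $C^*$. A solution is *$\varepsilon$-optimal* if it costs at most $(1+\varepsilon)C^*$.

**Assumption 2.1.** $X$ is finite, $s\notin G$, and a goal is reachable from $s$.

**Assumption 2.2.** The state space is undirected, and action costs are positive integers.

**Assumption 2.3.** The heuristic $h$ takes nonnegative integer values and vanishes on goals. It is consistent: $h(x)\le k(x,y)+h(y)$ for every action $(x,y)$.

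**Definition 2.4.** For $\varepsilon\ge0$, let
$$X_\varepsilon=\{x: d(s,x)+h(x)\le(1+\varepsilon)C^*\},\qquad N_\varepsilon=\sum_{x\in X_\varepsilon}\ \sum_{y\in \mathrm{Ngh}(x)}k(x,y).$$
The *depth* is $\ell=C^*/k_{\min}$, where $k_{\min}$ is the least action cost.

With unit costs, $\ell$ is the solution length, and $N_\varepsilon$ counts the successors that A\* generates in expanding $X_\varepsilon$. In general, $N_\varepsilon$ bounds $C^*$, $|X_\varepsilon|$, and all degrees and action costs at states of $X_\varepsilon$.

### 2.2. The problem solver

Memory is counted in *words*. A word holds a state name, a cost, a heuristic value, or an integer polynomial in $N_\varepsilon$. Nothing can be written on the states themselves.

A *look-up* returns the $i$th neighbor of the current state, if there is one. It also gives the action cost, the neighbor's heuristic value, and whether the neighbor is a goal. The problem solver is *real-time* if it performs $O(1)$ word operations and look-ups per move. A trial starts at $s$ and ends on arrival at a goal. Memory persists between trials.

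As in [18, Section 4.5], trial costs are bounded relative to a solution obtained from prior knowledge or from a first trial. We call this solution $\pi_0$ and its cost $U$, and treat it as read-only input.

### 2.3. The memory of LRTA\*

Weighting alone gives no general saving. When $h\equiv0$, weighted LRTA\* is LRTA\*. Its updates preserve consistency and eventually raise the estimate of $s$ to $C^*$. Every state with $d(s,x)<C^*$ must therefore be cached. On an open square grid this takes $\Theta(\ell^2)$ words, whereas Theorem 4.5 needs $O(\ell)$.

## 3. Near-optimal paths with a small table

In this section the input is a read-only undirected graph with at most $n$ states and positive integer costs at most $n$, where $n\ge2$. Fix an integer $K\ge1$ and a rational $\varepsilon\in(0,1]$. Put
$$M=\lfloor n^{1/K}\rfloor+1,\qquad b=\lceil 12K/\varepsilon\rceil,\qquad \alpha_j=(1+6/b)^j .$$
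Then $M^K>n$ and $\alpha_K\le e^{\varepsilon/2}\le1+\varepsilon$.

### 3.1. Introducing local estimates

We build distance estimates that are accurate on larger and larger neighborhoods. A neighborhood is measured by its number of states, not by its radius.

**Definition 3.1.** A function $D$ from pairs of states to $\{0,\dots,2n^2\}\cup\{\infty\}$ is an *estimate of order $j$* if $D(x,x)=0$, $D\ge d$, and for all connected $x,y$ the set
$$\{z: D(x,z)\le\alpha_j\, d(x,y)\}$$
contains $y$ or has at least $M^j$ elements.

Setting $D(x,y)=\infty$ for $x\ne y$ gives an estimate of order $0$. An estimate of order $K$ is within a factor $1+\varepsilon$ of $d$, since $M^K>n$.

Suppose $D$ has order $j<K$. Let $Q(u)$ consist of the $M^j$ states with the smallest values $D(u,\cdot)$, with ties broken by name. Let $\rho(u)$ be the largest of these values. If fewer than $M^j$ values are finite, put $\rho(u)=\infty$. Definition 3.1 gives
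$$\alpha_j d(u,z)<\rho(u)\quad\Longrightarrow\quad D(u,z)\le\alpha_j d(u,z).\tag{1}$$

A *hop* between $u$ and $z$ costs $\min\{D(u,z),D(z,u),k(u,z)\}$, where $k=\infty$ for non-neighbors. Let $\beta$ be the least power of two that is at least $4b+4$. Let $H(u,z)$ be the least cost of going from $u$ to $z$ in at most $\beta$ hops. Because the graph is undirected, $H\ge d$.

If $\rho(u)$ is finite, the *rank* of $u$ is $\lceil\log_2(\rho(u)+1)\rceil$. Let $\kappa=O(\log n)$ be the number of possible ranks. A state $v$ *covers* $u$ if they have the same rank and $Q(v)\cap Q(u)\ne\emptyset$. In that case $\rho(v)\le2\rho(u)$, so
$$u\text{ and }v\text{ are joined by two hops of total cost at most }3\rho(u).\tag{2}$$

### 3.2. The refinement algorithm

**Algorithm 1** (*computing $D'(x,y)$ from $D$*).

1. Start with an empty table $T$ of *centers*.
2. For $v\in T\cup\{x\}$, let $g(v)$ be the distance from $x$ to $v$ in the complete graph on $T\cup\{x\}$ with weights $H$. For any state $u$, let
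$$E(u)=\min_{v\in T\cup\{x\}}\,[g(v)+H(v,u)].$$
3. Consider the states $u$ that no center covers and whose *key* $E(u)+\rho(u)$ is finite. If there is one and $|T|<\kappa M$, add one with least key to $T$ and go to step 2.
4. Return $E(y)$, or $\infty$ if $E(y)>2n^2$.

Only $T$ and its shortest-path tree are stored. The values of $D$, $H$, $\rho$ and $E$, and membership in the sets $Q(u)$, are recomputed when needed. The values $g$ and $E$ never increase as $T$ grows.

### 3.3. Accuracy and cost

**Lemma 3.2.** *$D'$ is an estimate of order $j+1$.*

**Proof.** Clearly $D'\ge d$ and $D'(x,x)=0$. Fix connected $x\neq y$, and let $r=\alpha_{j+1}d(x,y)\le2n^2$.

Suppose first that $\kappa M$ centers are added, each with key at most $r$. Some $M$ of them have the same rank. Each was uncovered when added, so their sets $Q(v)$ are pairwise disjoint. Every $z$ in such a set ends with $E(z)\le g(v)+\rho(v)\le r$. Thus at least $M^{j+1}$ states satisfy $D'(x,z)\le r$.

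Otherwise there is a moment at which every state with key at most $r$ is covered by a center. We show that $E(y)\le r$ at that moment.

Cut a shortest path from $x$ to $y$ into *pieces* at states $u_0=x,u_1,\dots$. Here $u_{i+1}$ is the first state after $u_i$ with $\alpha_jd(u_i,u_{i+1})\ge\rho(u_i)$, or $y$ if there is none. Each piece can be crossed in at most two hops, at no more than $\alpha_j$ times its cost. The first hop goes to its penultimate state and is justified by (1). The second is its last action. Every piece except possibly the last costs at least $\rho(u_i)/\alpha_j$.

Group the pieces other than the last into consecutive blocks of $b$. This leaves at most $b$ pieces at the end. Let there be $m$ blocks, and let $a_t$ be the first state of the cheapest piece in block $t$. Then
$$\sum_{t=1}^m\rho(a_t)\le\alpha_jd(x,y)/b.\tag{3}$$
Put $a_0=x$. Consecutive members of $a_0,\dots,a_m,y$ are at most $2b$ pieces, and hence $4b$ hops, apart. Define
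$$e_t=\alpha_jd(x,a_t)+6\sum_{i=1}^t\rho(a_i).$$
By (3), $e_t+\alpha_jd(a_t,y)\le r$.

We claim that for each $t$ some $v_t\in T\cup\{x\}$ reaches $a_t$ in at most two hops of total cost at most $e_t-g(v_t)$. For $t=0$, take $v_0=x$.

Suppose the claim holds for $t-1$. Then $v_{t-1}$ reaches $a_t$ in at most $4b+2$ hops, at cost at most $e_t-6\rho(a_t)-g(v_{t-1})$. The key of $a_t$ is therefore at most $r$, so some center $v_t$ covers $a_t$. Appending the two hops of (2) gives $g(v_t)\le e_t-3\rho(a_t)$. The same two hops, taken backwards, prove the claim for $t$.

Finally, continuing from $v_m$ through $a_m$ to $y$ gives $E(y)\le e_m+\alpha_jd(a_m,y)\le r$. □

**Theorem 3.3.** *Fix $K$ and $\varepsilon$. Given states $x,y$, a deterministic algorithm either reports that they are disconnected or prints a path between them of cost at most $(1+\varepsilon)d(x,y)$. It uses $n^{O(K\log(2K/\varepsilon))}$ time and $O(n^{1/K}\log n)$ words.*

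**Proof.** Apply Lemma 3.2 $K$ times.

To evaluate $H$, try every midpoint and recurse on $\beta/2$ hops, as in Savitch's algorithm [17]. This takes $n^{O(\log\beta)}$ evaluations of $D$ and $O(\log\beta)$ words. The value $\rho(u)$ and membership in $Q(u)$ are found by counting, with polynomially many evaluations of $D$.

One evaluation of $D'$ thus uses $n^{O(\log\beta)}$ steps and evaluations of $D$, and $O(\kappa M)$ words of its own. The recursion has depth $K$.

The same recursion prints the path. Follow the shortest-path tree on $T\cup\{x\}$, expand each edge into hops by recomputing the best midpoints, and expand each hop at the next lower order. One flag per call indicates whether its path is to be printed in reverse. □

The error is incurred once per order, and there are only $K$ orders. It does not accumulate over the many distance scales of the graph.

## 4. Real-time search with bounded memory

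Theorem 3.3 loops over all states of the graph. A real-time problem solver cannot do this. It must walk to a state to inspect it, the walk must be short, and it should stay inside $X_\varepsilon$. This section shows how to enumerate the relevant states under these constraints without storing them.

Fix $K$ and $\varepsilon\in(0,1]$, and write $N=N_\varepsilon$. Since entering a goal ends a trial, exploration uses only non-goal states. Let $B(x,r)$ be the set of states reachable from $x$ by goal-free paths of cost at most $r$.

### 4.1. Introducing tethers

**Definition 4.1.** A *tether* from $x$ is an explicitly stored goal-free path starting at $x$. A procedure has *reach $R$* from $x$ if it makes look-ups only at the ends of tethers from $x$ of cost at most $R$. It *lists* a set $Z$ if it outputs a sequence of such tethers whose end states form $Z$. Repetitions are allowed.

A listed set $Z\subseteq X_\varepsilon$ need not be stored. By running the procedure $N^{O(1)}$ times we can count $Z$, find its $i$th state in order of names, and inspect that state's actions. Hence Theorem 3.3 can be applied to the graph induced on $Z$. This takes $N^{O(1)}$ runs, $O(N^{1/K}\log N)$ additional words and $O(1)$ tethers, and does not increase the reach. When only a cheap path is wanted, we discard the printed path as soon as it becomes too costly.

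We also use the universal exploration sequences of Reingold [16], in the following form.

**Theorem 4.2** (Reingold). *There is a deterministic algorithm that, given $n$ and a start vertex in a connected undirected graph with at most $n$ vertices, walks along edges and visits every vertex. It inspects only the adjacency list of its current vertex. It uses time polynomial in $n$, and stores $O(\log n)$ bits and $O(1)$ vertex names.*

If $n$ is unknown, we try $n=2,4,8,\dots$, cutting each attempt off at its resource bounds. We stop when the visited set is closed under taking neighbors, which can be checked by repeating the walk.

### 4.2. Surveying a ball

Let $\gamma_0=1$, $\gamma_{j+1}=9\gamma_j+7$, and $\gamma=\gamma_K\ge9^K$. From now on $M\ge\gamma$ is an integer parameter, separate from the one used inside Theorem 3.3.

The procedure $\mathrm{Survey}_j(x,r)$ will list a set that contains $B(x,r)$ or has at least $M^j$ states. Before a list produced by $\mathrm{Survey}_K$ is used, its states are counted. If there are $M^K$ or more, an *overflow* interrupts the whole computation.

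The procedure stores up to $M$ tethers of cost at most $3r$. To save memory it *packs* them as follows. Let $r'=\lfloor r/M\rfloor$. Cut a tether greedily into maximal sections of cost at most $r'$, with each costlier action forming a section by itself. Two consecutive sections together cost more than $r/M$, so there are at most $6M$ sections. Store only their ends, and mark the sections that are single actions.

To *unpack* a tether, rebuild its sections in order. For an unmarked section from $u$ to $z$, run $\mathrm{Survey}_K(u,r')$. Then apply Theorem 3.3 to the listed set, with approximation factor 2, to obtain a path from $u$ to $z$.

**Algorithm 2** (*Survey*). $\mathrm{Survey}_0(x,r)$ lists $\{x\}$. For $\mathrm{Survey}_{j+1}(x,r)$, let $S(u)$ denote the set listed by $\mathrm{Survey}_j(u,3r)$.

1. Make $x$ the only center.
2. Call a non-goal state $u$ *attached* if $S(u)$ meets $S(v)$ for some center $v$. Consider the graph of attached states and of actions of cost at most $r$ between them. Let $Z$ be the component of $x$. It is listed by Theorem 4.2.
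3. For each $z\in Z$, compute a path from $x$ to $z$ by Theorem 3.3, with factor 2, in the graph induced on $Z$. Look for a $z$ whose path costs at most $2r$ and which has an unattached non-goal neighbor $u$ with $k(z,u)\le r$.
4. If there is none, list $Z$ and stop. Otherwise make $u$ a center and store its tether in packed form.
5. If $M$ centers have been added, list the union of $S(v)$ over all centers $v$ and stop. Otherwise go to step 2.

The walk in step 2 may be very long. Its tether stays short because of the attachment test. A successful test at $u$ finds a center $v$ and a state $z\in S(u)\cap S(v)$. This gives a new tether, from $x$ to $v$, on to $z$, and backwards to $u$. After each step of the walk, we replace the old tether by this one.

**Lemma 4.3.** *Let $r\le M^K$ be a nonnegative integer with $B(x,\gamma r)\subseteq X_\varepsilon$. Then $\mathrm{Survey}_K(x,r)$ has reach $\gamma r$. Unless an overflow occurs, it lists a superset of $B(x,r)$. It uses $(NM)^{O(1)}$ time, $O(M^2+N^{1/K}\log N)$ words and $O(1)$ tethers.*

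**Proof.** *Depth.* A call of order $j+1$ and radius $r$ makes calls of order $j$ and radius $3r$. It also makes calls of order $K$ and radius $\lfloor r/M\rfloor$, but only if that radius is positive. Between successive calls of order $K$, the radius is multiplied by at most $3^K/M\le M^{-1/2}$. The recursion depth is therefore at most $(2K+1)(K+1)$.

We prove by induction over this recursion that each call $\mathrm{Survey}_j(x,r)$ has reach $\gamma_jr$. We also prove that, barring overflow, its list contains $x$, and either contains $B(x,r)$ or has at least $M^j$ states. For $j=K$ the second alternative is an overflow. Order 0 is immediate, so consider order $j+1$.

*Reach.* When a section from $u$ is unpacked, the listed set contains $B(u,r')$, and hence the section itself. The rebuilt section costs at most twice the original. An unpacked tether therefore costs at most $6r$, and unpacking has reach $6r+\gamma r'\le7r$.

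The tether given to an attached state costs at most $6r+6\gamma_jr$. Testing one of its neighbors adds an action of cost at most $r$ and a call of reach $3\gamma_jr$. The total is $\gamma_{j+1}r$.

*The list.* It contains $x$ in both cases, since $x\in S(x)$.

Suppose $B(x,r)\not\subseteq Z$. Take a goal-free path of cost at most $r$ from $x$ that leaves $Z$. Let $u$ be its first state outside $Z$, and let $z$ precede $u$. Then $k(z,u)\le r$, so $u$ is unattached. The path computed for $z$ costs at most $2r$. Thus the procedure stops in step 4 only if $B(x,r)\subseteq Z$.

When a center $u$ is added, $S(u)$ is disjoint from $S(v)$ for all earlier centers $v$. In particular $x\notin S(u)$. But $x\in B(u,3r)$, because the space is undirected. The induction hypothesis gives $|S(u)|\ge M^j$. Hence the list in step 5 has at least $M^{j+1}$ states.

*Resources.* All look-ups are made in $X_\varepsilon$, so each call makes $(NM)^{O(1)}$ steps and subcalls. It stores $O(M^2)$ words of packed tethers, $O(1)$ explicit tethers, and the workspace of Theorems 3.3 and 4.2. It keeps $O(1)$ subcalls suspended at a time. The depth is constant, so the bounds follow. □

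### 4.3. Using the heuristic function

A survey reaches $\gamma$ times farther than the ball it guarantees. We therefore survey small balls, and use $h$ to decide where to place them. Let $\eta=\varepsilon/3$.

**Algorithm 3** (*Search with threshold $\theta$*). Put $r=\lfloor\eta\theta/\gamma\rfloor$ and $Z_0=\{s\}$. For $t=0,1,\dots,\lceil\gamma/\eta\rceil$:

1. For $z\in Z_t$, let $\pi(z)$ be the path from $s$ to $z$ that Theorem 3.3 finds, with factor $1+\eta$, in the graph induced on $Z_t$. Ignore $z$ if there is none.
2. A *candidate* is a path $\pi(z)$ followed by an action $(z,u)$, such that its total cost plus $h(u)$ is at most $(1+\eta)\theta$. If a candidate ends at a goal, return it.
3. Let $Z_{t+1}$ be the union of $Z_t$ and the lists $\mathrm{Survey}_K(u,r)$, over the ends $u$ of all candidates.

If no path has been returned, report failure.

The sets $Z_t$ are not stored. The procedure that lists $Z_{t+1}$ reruns the one for $Z_t$ whenever it needs that set.

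**Lemma 4.4.** *Let $\theta\le\min\{C^*,M^K\}$. Algorithm 3 has reach $(1+\varepsilon)\theta$ from $s$, and lists and inspects only states of $X_\varepsilon$. It uses $(NM)^{O(1)}$ time and $O(\ell+M^2+N^{1/K}\log N)$ words. If $\theta=C^*$ and no overflow occurs, it returns a solution.*

**Proof.** Every nontrivial tether from $s$ that is used is a candidate followed by a path of cost at most $\gamma r\le\eta\theta$. This proves the bound on the reach.

If $u$ ends a candidate and $z\in B(u,\gamma r)$, consistency gives
$$d(s,z)+h(z)\le d(s,u)+h(u)+2\eta\theta\le(1+\varepsilon)\theta.$$
Thus $z\in X_\varepsilon$, and Lemma 4.3 applies. The number of rounds is constant, and a tether occupies $O(\ell)$ words. The resource bounds follow.

Let $\theta=C^*$ and fix an optimal solution $P$. We show that, until a solution is returned, $Z_t$ contains every non-goal state of $P$ within distance $t(r+1)$ of $s$. This holds for $t=0$.

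Let $u$ be the first state of $P$ outside $Z_t$, and let $z$ precede it. Then $\pi(z)$ costs at most $(1+\eta)d(s,z)$. Since $d(s,u)+h(u)\le C^*$, appending $(z,u)$ gives a candidate. If $u$ is a goal, a solution is returned. Otherwise $d(s,u)\ge t(r+1)+1$ and $B(u,r)\subseteq Z_{t+1}$, which proves the statement for $t+1$.

In the last round $t(r+1)>\theta$, so $u$ must be a goal. □

### 4.4. Convergence

**Theorem 4.5** (Stable convergence with bounded memory). *For all constants $\varepsilon\in(0,1]$ and $c>0$, there is a deterministic real-time problem solver with the following properties in every state space satisfying Assumptions 2.1–2.3.*

1. *It never uses more than $O(\ell+N_\varepsilon^{\,c})$ words of memory.*
2. *Every trial costs less than $3U$.*
3. *After $N_\varepsilon^{O(1)}$ trials it stops exploring and follows one fixed $\varepsilon$-optimal path.*

*The hidden constants depend only on $\varepsilon$ and $c$. The problem solver knows neither $N_\varepsilon$ nor $C^*$.*

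**Proof.** We may decrease $\varepsilon$ to make it rational. Take $K=\lceil2/c\rceil$, and initially $M=\gamma$. The problem solver carries out the following computation for $\theta=1,2,\dots$.

If $U\le(1+\varepsilon)\theta$, it adopts $\pi_0$ and stops. Otherwise it doubles $M$ until $M^K\ge\theta$, and runs Algorithm 3. On overflow it doubles $M$ and repeats the run. If a solution is returned, it adopts that solution and stops.

By Lemma 4.4, $\theta$ never exceeds $C^*\le N$. The adopted path costs at most $(1+\varepsilon)\theta$, so it is $\varepsilon$-optimal. The parameter $M$ is doubled only when $M^K\le N$, so $M=O(N^{1/K})$. The computation therefore takes $N^{O(1)}$ steps and $O(\ell+N^c)$ words.

It remains to spread the computation over trials. One step is performed per move, and the computation pauses when it needs a look-up. If a look-up is pending at the start of a trial, the problem solver walks along the tether, makes the look-up, and walks back to $s$. In either case it then follows $\pi_0$.

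Tethers avoid goals and cost at most $(1+\varepsilon)\theta<U$, so each trial costs less than $3U$. Each trial advances the computation by at least one step or look-up. Once the computation ends, the problem solver follows the adopted path, which costs at most $U$. □

Property 2 is the guarantee of upper-bounded LRTA\* with $\delta=2$. If the test involving $U$ is omitted, the same computation is an off-line heuristic search that needs no initial solution. In state spaces of polynomial growth, where $N_\varepsilon\le\ell^{O(1)}$, a small enough $c$ makes the memory linear in the depth.

## 5. Limits of memory-bounded learning

Theorem 4.5 uses $\varepsilon$ twice: in the region $X_\varepsilon$ that measures the resources, and in the cost of the final path. We consider these in turn.

### 5.1. The size of the search region

We start with a directed search problem. Nodes have distinct $w$-bit names. A *query* submits a $w$-bit string. If the string names a node, the answer lists that node's successors and says whether it is the target. A *$\mu$-bit program* is a deterministic machine with at most $2^\mu$ configurations. Its configuration determines its next query, and together with the answer determines its next configuration.

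The following lemma adapts the lower-bound method of Edmonds, Poon and Achlioptas [9] to this model.

**Lemma 5.1.** *Fix $0<c<1$ and $p\ge1$. For every large power of two $m$, with $w=(\log_2m)^2$, there is a distribution over directed graphs with the following properties.*

1. *There are $mw^{O(1)}$ nodes in $w^{O(1)}$ levels. Each node has at most two successors, all on the next level.*
2. *Level 0 contains only the source $s$. The target lies on the last level and is reachable from $s$.*
3. *Every $m^{1-c}$-bit program queries the target within its first $m^p$ queries with probability $o(1)$.*

**Proof.** See Appendix A. □

**Theorem 5.2.** *Fix $0<c<1$ and $p\ge1$. No deterministic problem solver always finds a solution of cost at most $2C^*$ using $O(\ell+N_0^{1-c})$ words and $O(N_0^p)$ look-ups and moves. This holds even in undirected unit-cost spaces of degree at most four, and with unlimited computation between moves.*

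**Proof.** Take a graph from Lemma 5.1, with parameters $c/2$ and $p+1$. We make it undirected in such a way that following an edge backwards requires guessing a name.

Replace each node $v\ne s$ by a complete binary tree. Its states are the pairs $(v,\sigma)$, where $\sigma$ is a string of length at most $w$, and its root is identified with $v$. For each edge $u\to v$, join $u$ to the leaf $(v,\mathrm{name}(u))$. All actions are undirected and cost 1. The target is a goal. The name of $(v,\sigma)$ consists of the name and level of $v$, and $\sigma$.

Give $(v,\sigma)$ the height $(w+1)\,\mathrm{level}(v)-|\sigma|$. Each action changes the height by one, so $C^*$ is the height of the target. Let $h$ be $C^*$ minus the height. Finally, add a separate path $\pi_0$ of length $3C^*$ from $s$ to a second goal. Along it, let $h$ decrease by one per step until it reaches zero. The heuristic is consistent, and degrees are at most four.

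Apart from $\pi_0$, a state lies in $X_0$ only if an ascending path leads to it from $s$. Each directed edge contributes at most $w+1$ such states. Hence $N_0\le mw^{O(1)}$. Moreover $\ell=w^{O(1)}$, and a word has $O(w)$ bits.

Each look-up or move can be simulated with at most one query. At a leaf $(v,\sigma)$, query $\sigma$ and check whether $v$ is among the successors. Elsewhere in the tree of $v$, query $v$. For large $m$, the supposed problem solver thus gives an $m^{1-c/2}$-bit program making at most $m^{p+1}$ queries. Every solution of cost at most $2C^*$ ends at the target, so this program always queries the target. This contradicts Lemma 5.1. □

In these instances $U=3C^*$, so polynomially many bounded trials contain only polynomially many moves. Theorem 4.5 is therefore false for $\varepsilon=0$, for every memory exponent below 1.

### 5.2. The cost of the final path

Theorem 5.2 does not rule out finding an exactly optimal path with resources measured by $N_\varepsilon$. Doing so would settle a long-standing problem.

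**Proposition 5.3.** *Suppose Theorem 4.5 held for some $\varepsilon$ and every $c$, with an optimal path in property 3. Then directed reachability would be decidable in polynomial time and $O(n^c)$ space for every $c>0$.*

**Proof.** Let $0<c<1$. Given an $n$-node directed graph, take $t+1$ layers of copies of its nodes, where $t=\lceil n^c\rceil$. Join $(u,i)$ and $(v,i+1)$ by an undirected unit-cost action if $u=v$ or $u\to v$. The distance from $(u,0)$ to $(v,t)$ equals $t$ exactly when $u$ reaches $v$ in at most $t$ steps.

Add a separate path $\pi_0$ of length $t+1$ between these two states, and take $h\equiv0$. Since $N_\varepsilon=O(n^3)$, simulating the problem solver decides $t$-step reachability in polynomial time with $O(n^{3c})$ words. Use this relation as a new edge relation, and nest the procedure $\lceil1/c\rceil$ times. This decides reachability, and $c$ was arbitrary. □

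## 6. Related work

### 6.1. Shimbo and Ishida's weighted and upper-bounded LRTA\*

The two controls, the restriction to undirected spaces, and the question of memory come from [18]. Bulitko and Lee [6] combined weighting with deeper look-ahead and backtracking. These methods still cache values for individual states. Our problem solver is not a variant of LRTA\*, and it never updates $h$. Spreading an off-line computation over the moves of an agent is the idea of TBA\* [4], which keeps the full open and closed lists of A\*.

### 6.2. Memory-bounded off-line search

IDA\* [11] and RBFS [13] use linear space, but may follow exponentially many paths to the same state. The guarantees of Orseau, Lelis and Lattimore [15] are likewise measured against the search tree. Frontier search [14] discards the closed list, but the frontier may be a constant fraction of the region searched. The bounds of Theorem 4.5 are in terms of the graph, and hold however many transpositions it has.

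### 6.3. Space-bounded graph algorithms

Savitch's method [17] gives polylogarithmic space with $n^{O(\log n)}$ time. Barnes, Buss, Ruzzo and Schieber [2] obtain polynomial time with $n/2^{\Theta(\sqrt{\log n})}$ space. Chakraborty, Datta and Shandilya [7] recently obtained a sublinear bound for weighted distances along the same lines.

The closest predecessor of our algorithms is that of Barnes and Ruzzo [3]. It decides undirected *connectivity* in polynomial time and $n^c$ space. From it we take the recursion on neighborhood size and the table of centers with disjoint neighborhoods. Neither that algorithm nor Reingold's [16] controls the cost of the path.

Shortest paths through sampled centers go back to Ullman and Yannakakis [20]. Paying for a detour to a center with a long stretch of progress is familiar from emulators and hopsets [10,19]. Lemma 3.2 combines these ideas without storing the hopset.

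### 6.4. Constrained exploration and lower bounds

Tethered and piecemeal exploration are studied in [1,5,8]. Those algorithms travel much less than ours, but they keep a map. Algorithm 2 replaces the map by a test that produces a fresh short tether at every step.

The recursive construction in Appendix A, and the division of time into blocks, follow [9]. The trees in Theorem 5.2 carry this obstruction over to undirected heuristic search.

## 7. Summary and future directions

Near-optimality, stable trials and small memory are compatible in every undirected state space. Beyond the space needed for a few paths, an arbitrarily small power of $N_\varepsilon$ suffices for convergence in polynomially many trials. At $\varepsilon=0$, no power below 1 suffices.

The polynomials have large degree, and the algorithms are not proposed for practical use. Their bounds also depend polynomially on the action costs. We have not determined whether polynomial time remains possible when the term $N_\varepsilon^{\,c}$ is replaced by a polylogarithm.

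## Appendix A. Proof of Lemma 5.1

Put
$$J=\lceil3p/c\rceil,\quad \mu=\lceil m^{1-c}\rceil,\quad q=\lceil m^{c/3}\rceil,\quad z=2(J+1)\mu,\quad R=2(w+1)qz.$$
Then $q^J\ge m^p$, $R=o(m)$ and $R^2/(zm)=o(1)$. All estimates below are for large $m$.

### A.1. The construction

A *bundle of order $j$*, for $0\le j\le J$, has $m_j=2^{J-j}m$ numbered *lanes*. Each lane has an entry and an exit. Each entry reaches its own exit, and no node reaches two exits.

A bundle of order 0 consists of $m_0$ isolated nodes. Each is both an entry and an exit.

For order $j+1$, let $r=m_{j+1}$. Take $w+1$ independent bundles of order $j$, called *layers* $0,\dots,w$. Each layer has $r$ *private slots*, numbered $1,\dots,r$, and $r$ *shared slots*. The slots are assigned to the layer's $2r$ lanes by a uniformly random bijection. In layer 0 the bijection is fixed instead.

Choose independent uniform *secrets* $b_1,\dots,b_r\in\{0,1\}^w$. For $t<w$, the exit of each slot in layer $t$ receives an ordered pair of successors among the entries of layer $t+1$:

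- For private slot $i$, bit $t+1$ of $b_i$ selects one of the two positions. That successor is private slot $i$.
- Every other successor is an independent, uniformly random shared slot.

Entry $i$ of the new bundle is the entry of private slot $i$ in layer 0. Exit $i$ is the exit of private slot $i$ in layer $w$. Shared slots lead only to shared slots, so the two properties of a bundle are preserved. A bundle of order $J$ has $2^J(w+1)^Jm$ nodes in $(w+1)^J$ levels.

### A.2. Few exits can be found

Give the entries of a bundle fixed names. Name its other nodes by a uniformly random injection into a set $\Omega$ of other strings. Assume that $|\Omega|$ exceeds the number of these nodes by at least $2^{w-1}$. A query at exit $i$ is answered by "exit $i$".

**Lemma A.1.** *On a bundle of order $j$, a $\mu$-bit program started in a fixed configuration queries $2z$ distinct exits within $q^j$ queries with probability at most $2^{2j\mu-z}$.*

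**Proof.** For $j=0$ the probability is zero. Consider order $j+1$. The program *crosses* a lane of a layer when it first queries that lane's exit. We exclude four events.

*(i) Many crossings.* Fix a layer and a starting configuration. Condition on everything except the layer's internal wiring and the names of its non-entry nodes. The rest of the graph can then be built into the program's transition rule, so the induction hypothesis applies.

Take a union bound over layers and configurations. Except with probability $(w+1)2^\mu2^{2j\mu-z}$, every block of $q^j$ queries crosses fewer than $2z$ lanes of each layer. The whole run then makes fewer than $R$ crossings.

*(ii) Many guessed names.* A query is *lucky* if it names a node that is not an entry of the whole bundle and has not appeared in an earlier query or answer. Given the history, the unseen names are uniformly distributed over at least $2^{w-1}-q^J$ strings. The numbers of nodes and of queries are polynomial in $m$, whereas $2^w$ is superpolynomial. Each query is therefore lucky with conditional probability at most $1/(2q^J)$. Hence $z$ lucky queries occur with probability at most $2^{-z}$.

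For the remaining events, condition on the internal wiring and the names of all layers. Reveal the bijections and the shared successors only as they are needed.

Initially only the lanes of layer 0 are *in use*. When a crossing leads to a slot that has no lane yet, that slot receives a uniformly random unused lane. If the slot already has a lane, we call this a *collision*. When the program crosses an unused lane, that lane receives a uniformly random unassigned slot. We call this a *jump*.

Trace the name queried in a jump backwards through earlier answers. Since the lane was unused, the trace ends at a lucky node in the same layer. No node reaches two exits of its layer, so there are no more jumps than lucky queries.

*(iii) Many collisions.* A private slot has only one predecessor, so a collision at a private slot requires an earlier jump to it. During the first $R$ crossings at most $2R$ shared successors are drawn. Each causes a collision with conditional probability at most $3R/m$. The probability of $z$ such collisions is at most
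$$\binom{2R}{z}\Big(\frac{3R}{m}\Big)^z\le\Big(\frac{6eR^2}{zm}\Big)^z\le2^{-z}.$$

*(iv) Many guessed secrets.* Suppose none of (i)–(iii) occurs, and stop the run when it has found $2z$ exits. Its *log* records the time and outcome of each collision and of each first answer "exit $i$". There are at most $4z$ records of $O(\log m)$ bits each, so there are $m^{O(z)}$ possible logs.

Fix in advance the random numbers that select unused lanes, one for each layer and each possible number of lanes in use. They are independent of the secrets. Given these numbers, a log determines the whole transcript. Every successor not recorded in the log is the next fresh lane, and every crossing in layer $w$ not recorded in the log is a dead end.

If exit $i$ is found and no jump hit a private slot numbered $i$, then each of those slots after layer 0 came into use as a successor of the previous one. Following this chain backwards from exit $i$ in the transcript reveals $b_i$. There are fewer than $z$ jumps, so the transcript reveals at least $z$ secrets.

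For a fixed log, the strings so obtained equal the corresponding secrets with probability at most $2^{-wz}$. Over all logs, the probability is at most $m^{O(z)}2^{-wz}\le2^{-z}$.

The four events have total probability at most
$$(w+1)2^{(2j+1)\mu-z}+3\cdot2^{-z}\le2^{2(j+1)\mu-z}.\qquad\square$$

**Proof of Lemma 5.1.** Take a bundle of order $J$. Connect $s$ to its $m$ entries by a complete binary out-tree with fixed names, and let $\Omega$ contain all remaining strings. Choose the target uniformly among the exits. Properties 1 and 2 hold by construction.

Consider the run in which no exit is declared to be the target. It is independent of the choice of target, and agrees with the true run until the target is queried. By Lemma A.1, this happens within $q^J$ queries with probability at most $2^{2J\mu-z}+2z/m=o(1)$. □
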